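# The price of drawing posterior components independently in Thompson sampling, with an application to zero-inflated count outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome models in mobile health often have several components, such as a probability of engaging and an intensity of engagement. A simple way to run Thompson sampling on such a model is to draw each component from its own marginal posterior. This discards the posterior dependence, and with it the identity on which Bayesian regret analysis rests. We determine the worst-case cost. Suppose that the expected outcome is a monotone function of $m\ge2$ identifiable indices, drawn independently. With $K$ interventions, horizon $T$ and indices linear in $d$ parameters, the Bayesian regret is $\tilde O(d^{2/m}(KT)^{1-1/m})$ under every prior, and all three exponents are optimal. For arbitrary indices and a prior of entropy $H$, the sharp rate is $H^{1/(m+1)}(KT)^{m/(m+1)}$. For zero-inflated Poisson regression, the sampler of Liu et al. (2023) has regret $\tilde O(d\sqrt{KT})$. The factor $\sqrt K$ is necessary even under independent priors, so its regret can be nearly linear in polylogarithmic dimension. A modification that takes two draws from each marginal recovers the guarantees of joint sampling.

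## 1. Introduction

A just-in-time adaptive intervention decides repeatedly whether and how to contact a user, given the user's current context (Nahum-Shani et al., 2018). Such decisions are often learned by Thompson sampling (TS), which draws a parameter from the posterior and acts as if it were true (Thompson, 1933). Its Bayesian analysis rests on one identity: given the data, the selected and the optimal intervention have the same distribution (Russo and Van Roy, 2014, 2016).

Count outcomes in mobile health (mHealth) have many zeros and call for models with more than one component. Liu et al. (2023) combine TS with zero-inflated Poisson (ZIP) and zero-inflated negative binomial (ZINB) regression. They draw the coefficients of the zero component and of the count component independently. Factorized samplers are also common elsewhere (Chapelle and Li, 2011; Riquelme et al., 2018). Unless the posterior is a product, they do not satisfy the identity above.

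Existing theory does not say what they cost. Phan et al. (2019) show that a small constant inference error can cause linear regret. Qin et al. (2022) bound the regret in linear Gaussian bandits through the Hellinger distance between the laws of the selected and optimal actions, which need not be small for a factorized sampler. Wen et al. (2021) show that marginal predictions of single outcomes do not suffice for exploration. Zhang and Combes (2021) show that combinatorial TS can have large frequentist regret because many coordinates must be optimistic at once. Recent analyses of generalized linear bandits concern a single joint draw (Jaiswal et al., 2026; Perneczky et al., 2026). We know of no published regret bound for sampling from the product of the marginal posteriors under a general prior.

In this work we obtain matching upper and lower bounds for that sampler, which we call marginal TS. The table gives Bayesian regret up to logarithmic factors, for fixed $m\ge2$.

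| Sampler | Linear indices | Arbitrary indices, prior entropy $H$ |
|---|---|---|
| Joint TS (standard upper bounds) | $d\sqrt T$ | $\sqrt{KHT}$ |
| Marginal TS (upper and lower bounds) | $d^{2/m}(KT)^{1-1/m}$ | $H^{1/(m+1)}(KT)^{m/(m+1)}$ |
| Stretched marginal TS (upper bounds) | $d\sqrt T$ | $\sqrt{KHT}$ |

The upper bounds do not require the product of the marginals to be close to the posterior. With linear indices, splitting the posterior in two preserves the $\sqrt T$ rate but introduces a factor $\sqrt K$. Splitting it in three or more also worsens the power of $T$.

The main new tool is an inequality comparing the largest spliced reward with the largest true reward (Lemma S1.1). It is in the spirit of the correlation gap of Agrawal et al. (2012), although here the loss is a power of a probability rather than a constant. We combine it with least-squares confidence sets (Russo and Van Roy, 2013), the elliptical potential argument (Abbasi-Yadkori et al., 2011), and information ratios (Russo and Van Roy, 2016; Lattimore and György, 2021; Neu et al., 2022). Our ZIP lower bound borrows from Hamidi and Bayati (2020) the device of forced observations followed by a menu that contains a known action.

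Section 2 presents the motivating example and Section 3 the setup. Section 4 describes the algorithms, and Section 5 states the general bounds. Section 6 applies them to zero-inflated counts, and Section 7 concludes. All proofs are in the Supplement.

## 2. Motivating Example: Zeros in Engagement Data

In the Drink Less trial (Bell et al., 2020), one proximal outcome is the number of screens viewed in the hour after a notification decision. This number is frequently zero. A ZIP model describes it by a structural-zero probability $p$, governed by coefficients $\gamma$, and a Poisson intensity $\mu$, governed by coefficients $\beta$.

Algorithm 2 of Liu et al. (2023) draws $\beta$ and $\gamma$ separately. Their Theorem 5.2 states a Bayesian regret bound of $\tilde O(d\sqrt T)$, and its proof treats the selected and optimal interventions as identically distributed. However, each observed zero contributes the likelihood factor $p+(1-p)e^{-\mu}$, which couples $\beta$ and $\gamma$ even when their priors are independent.

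To see why this matters, suppose that a notification helps only if both components are favorable. Suppose also that the posterior makes them favorable together with probability $q$, and unfavorable together otherwise. Joint TS sends the notification with probability $q$, whereas independent draws send it with probability $q^2$. If $q$ is of order $T^{-1/2}$, it may never be tried, at a cost of order $\sqrt T$. If exactly one of $K$ messages is good, each being equally likely, independent draws try some message with probability only $1/K$.

## 3. Preliminaries

### 3.1 Notations and Problem Setup

A parameter $\theta\in\Theta$ is drawn from a known prior. At each time $t=1,\dots,T$, the learner sees a context $X_t$, selects one of $K\ge2$ interventions $A_t$, and observes $Y_t\sim P_\theta(\cdot\mid X_t,A_t)$. Let $\mathcal F_t$ contain the earlier data and $X_t$, and let $\Pi_t$ be the posterior given $\mathcal F_t$. All spaces are standard Borel.

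Contexts may depend on the past and on $\theta$ in any way, as in Jin (2026). We call them *uninformative* if $X_t$ is independent of $\theta$ given the past.

Each intervention $a$ has $m\ge2$ indices,
$$u_{t,a}(\theta)=(u_{t,a,1}(\theta),\dots,u_{t,a,m}(\theta))\in[-1,1]^m,$$
which are known functions of $(X_t,a,\theta)$. Its expected reward is $f_{t,a}(\theta)=h(u_{t,a}(\theta))$ for a known link $h$.

We write $\|\cdot\|$ for the Euclidean norm and $\sigma(v)=1/(1+e^{-v})$. The letters $C,c$ denote positive universal constants, and a subscript indicates what else they depend on.

### 3.2 Zero-inflated Count Models: A Review

Let $\phi=\phi(a,X_t)\in\mathbb R^d$ be a feature vector, and put $\mu=e^{\phi^\top\beta}$ and $p=\sigma(\phi^\top\gamma)$. In the ZIP model (Lambert, 1992), $Y_t$ is zero with probability $p$ and otherwise Poisson with mean $\mu$. The ZINB model replaces the Poisson law by a negative binomial law with mean $\mu$ and inverse dispersion $r$.

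In both models the expected outcome $(1-p)\mu$ equals $e\cdot h(u)$, where
$$u=(\phi^\top\beta,\,-\phi^\top\gamma),\qquad h(u)=e^{u_1-1}\sigma(u_2).\tag{1}$$

## 4. The Marginal TS Strategy

Marginal TS reads every index from an exact posterior draw, but reads different indices of one intervention from different draws. To describe which draws are shared, give each pair $(a,j)$ a label $\ell(a,j)$, with $\ell(a,1),\dots,\ell(a,m)$ distinct for each $a$. The labels may depend on $\mathcal F_t$.

> **Algorithm 1 (Marginal TS).** At each time $t$:
> 1. Draw $\theta^\ell\sim\Pi_t$ independently for each label $\ell$.
> 2. Set $\tilde u_{a,j}=u_{t,a,j}(\theta^{\ell(a,j)})$.
> 3. Offer $A_t\in\arg\max_a h(\tilde u_a)$ and observe $Y_t$.

Suppose that index $j$ depends only on the $j$th block of $\theta$. Then the *block labels* $\ell(a,j)=j$ amount to drawing each block from its marginal posterior. With (1), this is Algorithm 2 of Liu et al. (2023). Other labels cover models with arbitrarily many blocks, of which each intervention uses $m$. One example is drawing the items of a combinatorial action separately.

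### 4.1 Stretching the Draws

Our second algorithm uses block labels and needs nothing beyond the marginal samplers. It is related to the variance inflation used in frequentist analyses (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), but its factor depends only on $m$.

> **Algorithm 2 (Stretched marginal TS).** At each time $t$:
> 1. Generate two independent arrays $\tilde u$ and $\tilde u'$ as in Algorithm 1.
> 2. Set $I_a=h(\tilde u'_a)+m\max_j|\tilde u_{a,j}-\tilde u'_{a,j}|$.
> 3. Offer $A_t\in\arg\max_a I_a$ and observe $Y_t$.

### 4.2 Performance Metric

**Definition 4.1.** The Bayesian regret is
$$\mathcal R_{\rm Bayes}(T)=\sum_{t=1}^T\mathbb E\Big[\max_a f_{t,a}(\theta)-f_{t,A_t}(\theta)\Big].$$

## 5. Regret Analysis

We use the following assumptions, in which $\kappa,S\ge1$.

**Assumption 1.** The link $h:[-1,1]^m\to[0,1]$ is nondecreasing in each argument, and $|h(u)-h(u')|\le\|u-u'\|_1$.

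**Assumption 2.** There is a vector-valued statistic $\psi$ with $\|\psi\|\le1$ whose mean $\Psi_{t,a}(\vartheta)=\int\psi\,dP_\vartheta(\cdot\mid X_t,a)$ satisfies
$$\|u_{t,a}(\vartheta)-u_{t,a}(\vartheta')\|\le\kappa\|\Psi_{t,a}(\vartheta)-\Psi_{t,a}(\vartheta')\|\qquad\text{for all }\vartheta,\vartheta'\in\Theta .$$

**Assumption 3.** The set $\Theta$ lies in the ball of radius $S$ in $\mathbb R^d$. The indices are linear, $u_{t,a,j}(\vartheta)=x_{t,a,j}^\top\vartheta$ with $\|x_{t,a,j}\|\le1$, and each $\Psi_{t,a}$ is $\kappa$-Lipschitz.

Assumption 2 says that the outcome is informative about each index. It does not require bounded outcomes or a log-concave likelihood. Put $\iota=\log(2m\kappa SKT)$.

**Theorem 5.1.** *Under Assumptions 1–3, for every prior, context process and labelling, Algorithm 1 satisfies*
$$\mathcal R_{\rm Bayes}(T)\le C\iota^2(\kappa d)^{2/m}(KT)^{1-1/m}.$$

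The next theorem shows that no exponent can be improved. We call a model *strict* if it satisfies Assumptions 1 and 2, its link is strictly increasing in each argument, and its outcome law depends on $\theta$ only through the indices of the selected intervention.

**Theorem 5.2.** *Consider Algorithm 1 with any labelling.*

*(a) For every strict model and $T\ge K^{m-1}$, there is an instance with a constant context, linear indices and $d=O(m\log K)$ for which*
$$\mathcal R_{\rm Bayes}(T)\ge c_h(KT)^{1-1/m}.$$

*(b) If $d\ge C_m\log(KT)$ and $T\ge C_m d^{2m+2}K^{m-1}$, there is an instance satisfying Assumptions 1–3, with $\kappa=4\sqrt m$ and $S=\sqrt{2m}$, for which*
$$\mathcal R_{\rm Bayes}(T)\ge c_m d^{2/m}(KT)^{1-1/m}.$$

Without linearity, the regret is still sublinear, but the rate is slower.

**Theorem 5.3.** *Under Assumptions 1 and 2, if the prior has Shannon entropy $H$, Algorithm 1 satisfies*
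$$\mathcal R_{\rm Bayes}(T)\le C(\kappa^2H)^{1/(m+1)}(KT)^{m/(m+1)}.$$
*Conversely, for every strict model and $1\le G\le T/K^m$, there is an instance with deterministic contexts and $H\le4G\log(eKT)$ for which*
$$\mathcal R_{\rm Bayes}(T)\ge c_hG^{1/(m+1)}(KT)^{m/(m+1)}.$$

These losses can be avoided without any knowledge of the posterior dependence.

**Theorem 5.4.** *Under Assumptions 1 and 2, if the prior has entropy $H$, Algorithm 2 satisfies*
$$\mathcal R_{\rm Bayes}(T)\le Cm\kappa\sqrt{KHT}.$$
*Under Assumptions 1–3, for every prior, it satisfies*
$$\mathcal R_{\rm Bayes}(T)\le Cm^{3/2}\kappa d\iota\sqrt T.$$

**Remark 5.1.** Assumption 2 cannot be dropped. Let $h(u)=(2+u_1+u_2)/4$, with a Bernoulli outcome of mean $h(u)$. Give one intervention the indices $\pm(1,-1)$ with equal prior probability, and give the other the known indices $(1/2,1/2)$. The posterior never changes. Algorithm 1 selects the inferior first intervention with probability $1/4$ at every time, and its regret is $T/16$.

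**Remark 5.2.** The choice of product approximation matters. Take the instance in the proof of Theorem 5.2(a), with $K=2$ and $q=1/3$. The product law $Q$ that minimizes $\mathrm{KL}(Q\,\|\,\Pi_t)$ is the point mass at the more probable parameter. Mean-field variational TS therefore never explores and has linear regret, whereas Theorem 5.1 applies to the product of the marginals.

## 6. Application to Zero-inflated Count Outcomes

As in Liu et al. (2023), we assume $\|\phi\|,\|\beta\|,\|\gamma\|\le1$, and for ZINB also $0<r_{\min}\le r\le r_{\max}$. The dispersion $r$ may be unknown. Both algorithms use (1) with block labels.

**Theorem 6.1.** *In the ZIP and ZINB models, for every prior and context process, Algorithm 1 has Bayesian regret $O(d\sqrt{KT}\log^2(KT))$. Algorithm 2 has Bayesian regret $O(d\sqrt T\log(KT))$. The constants depend only on $r_{\min}$ and $r_{\max}$.*

The rate stated by Liu et al. (2023) is therefore correct when $K$ is bounded, as in Drink Less, and it needs no bound on the counts.

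The lower bounds of Section 5 use dependent priors. The next result shows that the ZIP likelihood can create the harmful dependence by itself.

**Theorem 6.2.** *For all sufficiently large $T$ and all $2\le K\le T$, there is a ZIP instance with $d=O(\log^9T)$, independent priors for $\beta$ and $\gamma$, and uninformative contexts, on which Algorithm 1 has*
$$\mathcal R_{\rm Bayes}(T)\ge c\,\frac{\sqrt{KT}}{\log^{21}T}.$$

For $K=T$ the regret is linear up to logarithmic factors, while that of Algorithm 2 on the same instance is $\tilde O(\sqrt T)$.

**Remark 6.1.** Theorem 5.2 of Liu et al. (2023) also assumes bounded outcomes, which no ZIP law has. Our result is thus not a literal counterexample to their statement. It shows that the rate $\tilde O(d\sqrt T)$, with no polynomial dependence on $K$, fails for their algorithm in the model for which it was designed.

## 7. Discussion

When the indices are identifiable and the link is monotone, ignoring posterior dependence has a definite polynomial cost. That cost is set by the number of independently drawn quantities in one intervention's reward. In a two-part model with few interventions, the usual $\tilde O(d\sqrt T)$ guarantee survives. With large menus or three or more components, one should draw jointly or use Algorithm 2.

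The results have limits. They concern Bayesian regret with exact marginals, and they do not cover Laplace approximations or probability clipping. The optimality of the power $d^{2/m}$ is proved for long horizons and informative contexts, and we do not determine the best power of $d$ for uninformative contexts. Theorem 6.2 is asymptotic and says nothing about a 30-day trial.

---

# Supplement

When a time $t$ is fixed, we drop it from the notation and write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$. Put
$$f_a=f_a(\theta),\quad \tilde f_a=h(\tilde u_a),\quad M=\max_af_a,\quad \tilde M=\max_a\tilde f_a,\quad R_t=\mathbb E_t[M-f_A].$$
Given $\mathcal F_t$, the algorithm's draws are independent of $\theta$.

## S1. Upper Bounds

### S1.1 Proof of Theorem 5.1

The proof uses two lemmas, proved in Section S3. Let $\chi=e^{1-m}/4$.

**Lemma S1.1.** *Fix $t$ and a level $z$. Partition $\{\vartheta:\max_af_a(\vartheta)>z\}$ into measurable sets $E_1,\dots,E_K$ with $f_a>z$ on $E_a$. Put $q_a=\Pi_t(E_a)$ and*
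$$F_a=\{\theta^{\ell(a,j)}\in E_a\text{ for all }j\}.$$
*Under Assumption 1, after adding independent coins to the probability space, there are disjoint events $G_a\subseteq F_a\cap\{\tilde f_a>z\}$ with $\mathbb P_t(G_a)\ge\chi q_a^m$. In particular,*
$$\mathbb P_t(\tilde M>z)\ge\chi K^{1-m}\,\mathbb P_t(M>z)^m.\tag{2}$$

**Lemma S1.2.** *Under Assumptions 2 and 3, for any algorithm, there are $\mathcal F_t$-measurable sets $\mathcal C_t\subseteq\Theta$, points $\hat\theta_t\in\Theta$ and widths $\omega_{t,a}$ such that:*

*(i) $\mathbb P(\theta\notin\mathcal C_t)\le1/(2mKT)$;*

*(ii) $\sum_j\sup_{\vartheta\in\mathcal C_t}|u_{t,a,j}(\vartheta)-u_{t,a,j}(\hat\theta_t)|\le\omega_{t,a}$;*

*(iii) $\sum_t\bar\omega_{t,A_t}^2\le Cm\kappa^2d^2\iota^2$, where $\bar\omega=\min(1,\omega)$.*

*Proof of Theorem 5.1.* Fix $t$. Let $\mathcal E$ be the event that $\theta$ and all of the at most $mK$ draws lie in $\mathcal C_t$. Put
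$$W_t=\mathbb E_t\bar\omega_A^2+\mathbb P_t(\mathcal E^c)\le2.$$
Each draw has the same conditional law as $\theta$, so (i) and (iii) give
$$\sum_t\mathbb EW_t\le Cm\kappa^2d^2\iota^2.\tag{3}$$

Let $g_a=f_a(\hat\theta_t)$ and $\tau=\max\{0,\max_a(g_a-\bar\omega_a)\}$. On $\mathcal E$, both $f_a$ and $\tilde f_a$ are within $\bar\omega_a$ of $g_a$ for every $a$. Since $\tilde M=\tilde f_A$, on $\mathcal E$ we have
$$0\le\tilde M-\tau\le2\bar\omega_A,\qquad \tau-f_A\le2\bar\omega_A.$$
Consequently,
$$\mathbb E_t(\tilde M-\tau)_+^2\le4W_t,\qquad R_t\le\mathbb E_t(M-\tau)_++3\sqrt{W_t}.$$

By (2) and Markov's inequality, for $s\in(0,1]$,
$$\mathbb P_t(M>\tau+s)\le\Big(\frac{4K^{m-1}W_t}{\chi s^2}\Big)^{1/m}\le\frac{C(K^{m-1}W_t)^{1/m}}{s}.$$
Integrate over $[1/T,1]$, and use $\sqrt{W_t}\le2W_t^{1/m}$. This gives
$$R_t\le 1/T+C\iota(K^{m-1}W_t)^{1/m}.$$
Summing over $t$ and applying Jensen's inequality and (3) proves the theorem. ∎

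### S1.2 Proof of the upper bound in Theorem 5.3

Fix $t$ and define
$$\bar u_a=\mathbb E_tu_a(\theta),\quad g_a=h(\bar u_a),\quad \rho_a^2=m\,\mathbb E_t\|u_a(\theta)-\bar u_a\|^2,$$
$$\nu_a=\mathbb P_t(A=a),\quad J_t=\sum_a\nu_a\rho_a^2.$$
Each $\tilde u_{a,j}$ has the law of $u_{a,j}(\theta)$. Hence $f_a-g_a$ and $\tilde f_a-g_a$ both have conditional second moment at most $\rho_a^2$.

**Bounding the total of $J_t$.** Let $\mathcal I_a$ be the mutual information between $\theta$ and $Y_t$ given $\mathcal F_t$ and $A=a$. Pinsker's inequality gives $\mathbb E_t\|\Psi_a(\theta)-\mathbb E_t\Psi_a(\theta)\|^2\le2\mathcal I_a$.

A variance is half the mean squared distance between two independent copies. Assumption 2 therefore gives $\rho_a^2\le2m\kappa^2\mathcal I_a$. By the chain rule for mutual information,
$$\sum_t\mathbb EJ_t\le2m\kappa^2H.\tag{4}$$

**Decomposing the regret.** Let $\tau=\max\{0,\max_a(g_a-\rho_a)\}$. Then $\mathbb E_t\tilde M\ge\max_a\mathbb E_t\tilde f_a\ge\tau$. By the Cauchy–Schwarz inequality,
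$$\mathbb E_t[\tilde M-f_A]\le\sum_a\sqrt{\nu_a}\,\rho_a+\sum_a\nu_a\rho_a\le2\sqrt{KJ_t}.$$
It follows that
$$R_t\le\int_0^1\mathbb P_t(M>\tau+s)\,ds+2\sqrt{KJ_t}.\tag{5}$$

**Bounding the tail.** Fix $s\in(0,1]$ and apply Lemma S1.1 with $z=\tau+s$. For those $a$ with $q_a>0$, put
$$w_{ab}=\mathbb P_t(G_a\cap\{A=b\})/q_a^m.$$
Then $\sum_bw_{ab}\ge\chi$. Since the $G_a$ are disjoint, we also have $\nu_b\ge\sum_aq_a^mw_{ab}$.

On $G_a\cap\{A=b\}$ we have $\tilde f_b\ge\tilde f_a>g_b-\rho_b+s$, so
$$s^2\le2\rho_b^2+2m\|\tilde u_b-\bar u_b\|^2.$$
As $G_a\subseteq F_a$ and $\mathbb P_t(F_a)=q_a^m$, this implies
$$s^2w_{ab}\le2\rho_b^2+2m\,\mathbb E_t\big[\|\tilde u_b-\bar u_b\|^2\,\big|\,F_a\big].$$

Given $F_a$, each draw has law $\Pi_t$ or $\Pi_t(\cdot\mid E_a)$. The sets $E_a$ are disjoint, so for each $j$,
$$\sum_aq_a\,\mathbb E_t\big[(\tilde u_{b,j}-\bar u_{b,j})^2\,\big|\,F_a\big]\le2\operatorname{Var}_t u_{b,j}(\theta).$$
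Therefore $s^2\sum_aq_aw_{ab}\le6\rho_b^2$. Applying the Cauchy–Schwarz inequality twice and then Jensen's inequality,
$$\begin{aligned}
J_t&\ge\frac{s^2}6\sum_b\Big(\sum_aq_a^mw_{ab}\Big)\Big(\sum_aq_aw_{ab}\Big)
\ge\frac{s^2}6\sum_b\Big(\sum_aq_a^{(m+1)/2}w_{ab}\Big)^2\\
&\ge\frac{\chi^2s^2}{6K}\Big(\sum_aq_a^{(m+1)/2}\Big)^2
\ge\frac{\chi^2s^2}{6K^m}\,\mathbb P_t(M>\tau+s)^{m+1}.
\end{aligned}$$

**Combining the bounds.** The factor $(6/\chi^2)^{1/(m+1)}$ is bounded uniformly in $m$, and $\int_0^1s^{-2/(m+1)}ds\le3$. So the integral in (5) is at most $C(K^mJ_t)^{1/(m+1)}$.

If $K^mJ_t\le1$, the second term of (5) obeys the same bound. Otherwise we use $R_t\le1$. In both cases $R_t\le C(K^mJ_t)^{1/(m+1)}$. Jensen's inequality and (4) complete the proof. ∎

### S1.3 Proof of Theorem 5.4

For a vector $v=(v_a)_a$, define
$$Z_j(v)=\max_a\{h(\tilde u_a')+m|v_a-\tilde u'_{a,j}|\}.$$
Since $h(u_a)\le h(\tilde u'_a)+\sum_j|u_{a,j}-\tilde u'_{a,j}|$, we have
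$$M\le \frac1m\sum_jZ_j(u_{\cdot,j}(\theta)).$$

With block labels, the vectors $u_{\cdot,j}(\theta)$ and $\tilde u_{\cdot,j}$ have the same conditional law, and both are independent of $\tilde u'$. Moreover, $Z_j(\tilde u_{\cdot,j})\le\max_aI_a$. Hence $\mathbb E_tM\le\mathbb E_tI_A$, and
$$R_t\le\mathbb E_t[I_A-f_A].$$

In the notation of Section S1.2, $I_a-g_a$ has conditional $L^2$ norm at most $(1+2\sqrt m)\rho_a$. Thus $R_t\le4\sqrt{mKJ_t}$. Inequality (4) holds for any algorithm and gives the first bound.

For the second bound, define $\mathcal E$ and $W_t$ as in Section S1.1, using the $2m\le mK$ draws of Algorithm 2. We always have $I_a-f_a\le2m+1$, and on $\mathcal E$ we have $I_a-f_a\le(2m+2)\omega_a$. Thus $R_t\le Cm\sqrt{W_t}$, and (3) completes the proof. ∎

### S1.4 Proof of Theorem 6.1

The link (1) satisfies Assumption 1. Take $\psi(y)=(\mathbf 1\{y=k\})_{k=1,2,3}$, so that $\Psi=(P_1,P_2,P_3)$ with $P_k=\mathbb P(Y=k)$.

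For ZIP,
$$\mu=2P_2/P_1,\qquad 1-p=P_1e^\mu/\mu.$$
For ZINB, with $z=\mu/(\mu+r)$,
$$z=\frac{3P_3}{P_2}-\frac{2P_2}{P_1},\qquad r=\frac{2P_2}{zP_1}-1,\qquad\mu=\frac{rz}{1-z},\qquad1-p=\frac{P_1}{rz(1-z)^r}.$$

In each model, $\Psi$ is a smooth function of $u$ (and $r$) on a compact box. The formulas above express $u$ as a smooth function of $\Psi$ on a neighborhood of the compact image. Both maps are therefore Lipschitz.

Assumptions 2 and 3 follow, with parameter dimension at most $2d+1$ and with $\kappa,S$ depending only on $r_{\min},r_{\max}$. Now apply Theorems 5.1 and 5.4 with $m=2$. ∎

## S2. Lower Bounds

Each construction has one *safe* intervention, whose indices are known, and $K-1$ *risky* ones. Playing the safe intervention does not change the posterior. Times not used by a construction offer only copies of the safe intervention.

### S2.1 Proofs of Theorem 5.2(a) and the lower bound in Theorem 5.3

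Let $\mathbf 1$ be the vector of ones and $e_j$ the $j$th unit vector. Choose $s_0\in(1/2,1)$ with
$$h(s_0\mathbf 1)>\max_jh(\mathbf 1-e_j/2).$$
Give the safe intervention the indices $s_0\mathbf 1$, and put $\Delta=h(\mathbf 1)-h(s_0\mathbf 1)>0$. A risky intervention can be selected only if all $m$ of its sampled indices exceed $1/2$.

*Proof of Theorem 5.2(a).* There are unit vectors $v_1,\dots,v_{K-1}$ in dimension $\lceil16\log K\rceil$ with pairwise inner products at most $1/2$. This follows by choosing random signs and applying Hoeffding's inequality.

Put $q=(2KT)^{-1/m}\le1/K$. Let $\xi=v_a$ with probability $q$ for each $a$, and let $\xi=0$ otherwise. The parameter $\theta$ consists of $m$ copies of $(\xi,1)$. Index $j$ of intervention $a$ is $v_a^\top\xi$, read from the $j$th copy.

Until a risky intervention is played, each one is selected with probability at most $q^m$. Whatever $\theta$ is, the safe intervention is therefore played throughout with probability at least $1-KTq^m=1/2$. It follows that
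$$\mathcal R_{\rm Bayes}(T)\ge(K-1)q\,T\Delta/2\ge(\Delta/8)(KT)^{1-1/m}.\qquad∎$$

*Proof of the lower bound in Theorem 5.3.* Put $q=(G/(KT))^{1/(m+1)}\le1/K$ and $n=\lfloor q^{-m}/2\rfloor$. Then $q^{-m}/4\le n\le T$. Use $\lfloor T/n\rfloor$ epochs of length $n$.

In epoch $i$, all indices of risky intervention $a$ equal $\xi_{i,a}$. These are independent Bernoulli$(q)$ variables, so
$$H\le(T/n)Kq\log(e/q)\le4G\log(eKT).$$

Until $a$ is played in epoch $i$, the posterior of $\xi_{i,a}$ remains Bernoulli$(q)$. Given $\theta$, intervention $a$ therefore goes unplayed in that epoch with probability at least $1-nq^m\ge1/2$.

With probability at least $q/e$, the variable $\xi_{i,a}$ is the only one in its epoch that equals 1. If both events occur, the epoch costs at least $n\Delta$. Summing over $i$ and $a$,
$$\mathcal R_{\rm Bayes}(T)\ge\frac{\Delta KTq}{8e}=\frac{\Delta}{8e}G^{1/(m+1)}(KT)^{m/(m+1)}.\qquad∎$$

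### S2.2 Proof of Theorem 5.2(b)

**Model.** The outcome consists of $m$ conditionally independent Bernoulli variables with means $(2+u_j)/4$, and $h$ is the average of these means. We take $\psi(y)=y/\sqrt m$.

Put $k=\lfloor d/m\rfloor-1$, $\rho=1/20$ and $\varepsilon=e^{-k/200}$. The condition on $d$ ensures that $k\ge\max(6,m)$, $K^2\varepsilon\le1/4$ and $mKT\varepsilon\le1/4$.

Let $\xi$ have the law $N(0,I_k/(4k))$ conditioned on the unit ball. The parameter $\theta$ consists of $m$ copies of $(\xi,1)$, padded with zeros. The safe indices all equal $\rho(1-1/(4m))$.

There are $N=\lfloor k^2/m\rfloor$ epochs of length $n=\lfloor T/N\rfloor$. Put $q=(4Kn)^{-1/m}$. The condition on $T$ ensures that $NKq\le1/2$.

**Contexts.** At the start of an epoch, let $\Gamma$ be the posterior of $\xi$ and let $\bar\xi$ be its mean. The environment draws $z_1,\dots,z_{K-1}$ independently from $\Gamma$. With probability $(K-1)q$, using an independent coin, it replaces a uniformly chosen entry by $\xi$. We call this a *plant*.

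The list is shown to the learner. With or without a plant it has law $\Gamma^{\otimes(K-1)}$, so the posterior becomes
$$(1-(K-1)q)\,\Gamma+q\sum_a\delta_{z_a}.\tag{6}$$

All indices of risky intervention $a$ equal $x_a^\top(\xi-\bar\xi)$, where
$$x_a=\rho\,\frac{z_a-\bar\xi}{\|z_a-\bar\xi\|^2}\,\mathbf 1\{\|z_a-\bar\xi\|\ge2\rho\}.$$
Since $\|x_a\|\le1/2$, these indices lie in $[-1,1]$ and are linear in $\theta$ with features of norm at most one. Assumptions 1–3 hold.

After one risky play, the rest of the epoch offers only safe interventions. At the end of the epoch, the environment announces whether there was a plant. If there was, only safe interventions are offered from then on.

**The posterior stays diffuse.** Condition on there having been no plant before the current epoch. This event is independent of $\xi$ and has probability at least $1/2$. Under this conditioning, past lists and actions carry no information about $\xi$. So $\Gamma$ is the prior times a product of log-concave Bernoulli likelihoods.

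The Brascamp–Lieb (1976) inequality states that if a density is $e^{-2k\|\xi\|^2}$ times a log-concave function, then $\operatorname{Var}(x^\top\xi)\le\|x\|^2/(4k)$. It also applies to every exponential tilt of $\Gamma$, which gives a sub-Gaussian tail. For $\|x\|\le1/2$ we obtain
$$\operatorname{Var}_\Gamma(x^\top\xi)\le\frac1{16k},\qquad\Gamma\{x^\top(\xi-\bar\xi)>\rho/2\}\le\varepsilon.\tag{7}$$

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. By (7), each Bernoulli observation from a risky play then carries at most $1/(48k)$ nats about $\xi$. There are at most $N$ risky plays, so the total information is at most $k/48$.

By Anderson's inequality, the Gaussian mass of any ball of radius $2\rho$ is at most
$$\mathbb P(\chi^2_k\le k/25)\le(e/25)^{k/2}\le e^{-k}.$$
Conditioning on the unit ball increases this by a factor of at most $4/3$. Fano's inequality now yields
$$\mathbb P(\|\xi-\bar\xi\|<2\rho)\le\frac{k/48+\log2}{k-1}\le\frac14.\tag{8}$$

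**Regret.** Call the list *good* if $x_a^\top(z_b-\bar\xi)\le\rho/2$ for all $a\ne b$. By (7), it fails to be good with probability at most $K^2\varepsilon\le1/4$.

Suppose the list is good. Intervention $a$ can beat the safe one only in two cases:

- All $m$ of its draws come from the atom $z_a$ in (6).
- One of its draws comes from $\Gamma$ and has index above $\rho/2$.

In any other case its sampled indices average at most $\rho(1-1/(2m))$. Hence the safe intervention is played throughout the epoch with probability at least $1-nK(q^m+m\varepsilon)\ge1/2$, whatever $\xi$ is.

Given a plant in the current epoch, (8) shows that with probability at least $1/2$ the list is good and $\|\xi-\bar\xi\|\ge2\rho$. The planted intervention then has indices $\rho$, and each safe play costs at least $\rho/(16m)$. Summing over the epochs,
$$\mathcal R_{\rm Bayes}(T)\ge N\cdot\frac{(K-1)q}{8}\cdot\frac{n\rho}{16m}\ge c_mKT\Big(\frac N{KT}\Big)^{1/m}.$$
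Since $N\ge c_md^2$, the theorem follows. ∎

### S2.3 Proof of Theorem 6.2

Throughout, $T$ is sufficiently large. Define
$$\lambda=\tfrac{10}3\log\log T,\quad\alpha=\tfrac12e^{-2.3\lambda},\quad n=\lceil2\alpha^{-1}\log T\rceil,\quad D=16n,\quad\epsilon=\frac1{4\sqrt D}.$$
Let $b,g\in\{0,1\}^D$ be independent and uniform, and set
$$\beta=\epsilon\,(b,\,b,\,1),\qquad\gamma=2\epsilon\,(g,\,-g,\,-1).$$
These vectors are independent and lie in the unit ball. Their dimension is $d=2D+1=O(\log^9T)$.

**First phase.** For each $i\le D$, every intervention has the feature vector $e_i$ for $n_0=\lceil4(e+1)\lambda/\epsilon^2\rceil$ consecutive times. This phase lasts fewer than $T/2$ times. Afterwards the pairs $(b_i,g_i)$ are independent under the posterior. Write $\pi_i$ for their posterior laws.

Call $i$ *linked* if
$$\pi_i(0,0)\ge\tfrac12,\qquad\pi_i(1,1)\ge\alpha,\qquad\max\{\pi_i(1,0),\pi_i(0,1)\}\le\frac{\pi_i(1,1)}{\log T}.$$

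**Lemma S2.1.** *The coordinates are linked independently, each with probability at least $1/8$.*

By Chebyshev's inequality, at least $n$ coordinates are linked with probability at least $1/2$. Condition on first-phase data for which this holds, and relabel $n$ linked coordinates as $1,\dots,n$.

**Choosing the menu.** For a binary word $w$ of length at most $n$, let $B(w)$, $G(w)$ and $P(w)$ be the posterior probabilities that $b$, $g$, and both, begin with $w$. Each is a product over coordinates, with factors $B_i(w_i)$, $G_i(w_i)$ and $\pi_i(w_i,w_i)$.

For $v\in\{0,1\}$ we claim that
$$\frac{\pi_i(1,1)}{\pi_i(v,v)}\le2\log\frac1{B_i(v)}.$$
For $v=1$ this follows from $B_i(1)\le1/2$. For $v=0$, the left side is at most $2B_i(1)\le2\log(1/B_i(0))$.

Since $i$ is linked, both $B_i(v)$ and $G_i(v)$ are at most $\pi_i(v,v)+\pi_i(1,1)/\log T$. Multiplying over coordinates gives
$$\max\{B(w),G(w)\}\le P(w)\,B(w)^{-2/\log T}\le e^4P(w)\qquad\text{if }B(w)\ge T^{-2}.\tag{9}$$

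Put $\zeta=e^{-3}(KT)^{-1/2}$, so that $\alpha\zeta\ge T^{-2}$. Following Tunstall (1967), consider the words $w$ with $B(w)\le\zeta$ that have no proper prefix with this property.

Every factor of $B$ lies in $[\alpha,1-\alpha]$. Hence these words have length at most $n$ and satisfy $B(w)>\alpha\zeta$. They form a complete prefix code, so there are at least $1/\zeta\ge K$ of them. Choose $K-1$. By (9) and $P\le B$, each chosen word satisfies
$$P(w)\ge e^{-4}\alpha\zeta,\qquad B(w)G(w)\le e^4\zeta^2=\frac{e^{-2}}{KT}.\tag{10}$$

**Second phase.** For the remaining times, offer one risky intervention for each chosen word, with features
$$\phi_w=\frac1{2n}\sum_{i\le|w|}\big\{(2w_i-1)e_{D+i}-w_i\,e_{2D+1}\big\}.$$
The safe intervention has features $\phi_0=-e_{2D+1}/(8n)$. All these vectors have norm at most one, and they depend only on past outcomes.

Put $\delta=\epsilon/(2n)$. Let $k_b$ and $k_g$ count the disagreements of $w$ with the corresponding prefixes of $b$ and $g$. Then
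$$\phi_w^\top\beta=-\delta k_b,\qquad \phi_w^\top\gamma=2\delta k_g.$$
The mean outcome of intervention $w$ is $1/2$ if $k_b=k_g=0$. Otherwise it is at most $e^{-\delta}/2$, because $\sigma(-2\delta)\le e^{-\delta}/2$.

The safe mean is $e^{-\delta/4}\sigma(-\delta/2)$, which lies in $[e^{-3\delta/4}/2,\ e^{-\delta/4}/2]$. So intervention $w$ is selected only if the independent draws of $b$ and $g$ both begin with $w$.

By (10), the safe intervention is played throughout the second phase with probability at least $1-e^{-2}$, whatever the parameter is. The words are prefix-free, so (10) also shows that some risky intervention has mean $1/2$ with probability at least $(K-1)e^{-4}\alpha\zeta$. In that case each safe play costs at least $\delta/16$. Therefore
$$\mathcal R_{\rm Bayes}(T)\ge c\,\alpha\delta\,K\zeta T\ge c\,\alpha\delta\sqrt{KT}.$$
Finally, $\alpha$ is of order $(\log T)^{-23/3}$ and $\delta$ is of order $(\log T)^{-13}$, which proves the theorem. ∎

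## S3. Technical Lemmas

### S3.1 Proof of Lemma S1.1

Take $G_a=\emptyset$ if $q_a=0$. Otherwise define
$$D_a=\{u_{a,j}(\theta^{\ell(a,j)})\ge u_{a,j}(\theta^{\ell(a,1)})\text{ for }j=2,\dots,m\}.$$
On $F_a\cap D_a$, monotonicity of $h$ gives $\tilde f_a\ge f_a(\theta^{\ell(a,1)})>z$.

Given $F_a$, the $m$ draws used by $a$ are independent with law $\Pi_t(\cdot\mid E_a)$. Let $\vartheta$ have this law, and put $S_j(v)=\mathbb P(u_{a,j}(\vartheta)\ge v)$. The variable $S_j(u_{a,j}(\vartheta))$ stochastically dominates a uniform variable on $[0,1]$, so its expected logarithm is at least $-1$. By Jensen's inequality,
$$\mathbb P_t(D_a\mid F_a)=\mathbb E\prod_{j=2}^mS_j(u_{a,j}(\vartheta))\ge e^{1-m}.$$

Toss an independent fair coin for each intervention. Let $F_a'$ be the event that $F_a$ occurs and coin $a$ shows heads, and define
$$G_a=(F_a'\cap D_a)\setminus\bigcup_{b\ne a}F_b'.$$
These events are disjoint.

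If $b\neq a$ shares a label with $a$, then $F_a\cap F_b=\emptyset$, because $E_a\cap E_b=\emptyset$. If it shares no label, then $F_b'$ is independent of $F_a'\cap D_a$ and has probability $q_b^m/2$. Since $\sum_bq_b^m/2\le1/2$, we obtain $\mathbb P_t(G_a)\ge e^{1-m}q_a^m/4$.

Inequality (2) follows from $\sum_aq_a^m\ge K^{1-m}(\sum_aq_a)^m$. ∎

### S3.2 Proof of Lemma S1.2

Let $\mathcal N\subseteq\Theta$ be a $1/(\kappa T)$-net with $|\mathcal N|\le(1+2\kappa ST)^d$. Let $\hat\theta_t$ minimize
$$L_t(\vartheta)=\sum_{s<t}\|\psi(Y_s)-\Psi_{s,A_s}(\vartheta)\|^2$$
over $\mathcal N$. Put $\eta_s=\psi(Y_s)-\Psi_{s,A_s}(\theta)$ and $\Delta_s(\vartheta)=\Psi_{s,A_s}(\vartheta)-\Psi_{s,A_s}(\theta)$.

Given $\theta$, Hoeffding's lemma shows that for each $\vartheta$ the process
$$\exp\sum_{s<t}\Big\{\tfrac12\langle\eta_s,\Delta_s(\vartheta)\rangle-\tfrac18\|\Delta_s(\vartheta)\|^2\Big\}$$
is a supermartingale. Set $L=\log(2mKT|\mathcal N|)$. With probability at least $1-1/(2mKT)$, every $\vartheta\in\mathcal N$ then satisfies
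$$L_t(\vartheta)-L_t(\theta)=\sum_{s<t}\big\{\|\Delta_s(\vartheta)\|^2-2\langle\eta_s,\Delta_s(\vartheta)\rangle\big\}\ge\frac12\sum_{s<t}\|\Delta_s(\vartheta)\|^2-4L.$$

At a net point nearest to $\theta$ we have $\|\Delta_s\|\le1/T$, so the left side is at most 5. Hence $\sum_{s<t}\|\Delta_s(\hat\theta_t)\|^2\le10+8L$.

Define
$$V_t=S^{-2}I+\sum_{s<t}\sum_jx_{s,A_s,j}x_{s,A_s,j}^\top,\qquad\Lambda=4+\kappa^2(10+8L)\le C\kappa^2d\iota,$$
and let $\mathcal C_t=\{\vartheta\in\Theta:\|\vartheta-\hat\theta_t\|_{V_t}^2\le\Lambda\}$, where $\|x\|_V^2=x^\top Vx$. Assumption 2 gives (i). The Cauchy–Schwarz inequality gives (ii), with
$$\omega_{t,a}=\sqrt\Lambda\sum_j\|x_{t,a,j}\|_{V_t^{-1}}.$$

For (iii), we use $\min(1,y)\le2\log(1+y)$ for $y\ge0$, and $1+\operatorname{tr}B\le\det(I+B)$ for positive semidefinite $B$. These give
$$\sum_t\bar\omega_{t,A_t}^2\le2m\Lambda\log\frac{\det V_{T+1}}{\det V_1}\le2m\Lambda d\log(1+mTS^2)\le Cm\kappa^2d^2\iota^2.\qquad∎$$

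### S3.3 Proof of Lemma S2.1

Independence is immediate, because the data for coordinate $i$ depend only on $(b_i,g_i)$.

Parametrize the ZIP law by $(\log\mu,\operatorname{logit}p)$. At the origin, the score is $\big(-\frac1{e+1},\frac{e-1}{2(e+1)}\big)$ for $y=0$, and $(y-1,-\frac12)$ for $y\ge1$. The Fisher information is therefore
$$\mathcal J=\frac1{2(e+1)}\begin{pmatrix}e&-1\\-1&(e-1)/2\end{pmatrix}.$$

Near the origin, the first three derivatives of the log-likelihood are bounded by $C(1+y)$. Under the origin, the log-likelihood ratio of a nearby point $z$ thus has mean $-\frac12z^\top\mathcal Jz+O(\|z\|^3)$ and variance $O(\|z\|^2)$.

With probability $1/4$ we have $(b_i,g_i)=(0,0)$. Condition on this event, and put
$$l(v,v')=\log\frac{\pi_i(v,v')}{\pi_i(0,0)}.$$
This is a sum of $n_0$ independent log-likelihood ratios at the point $z=\epsilon(v,2v')$. Its variance is $O(\lambda)$, and
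$$\mathbb E\,l(1,0)\sim-e\lambda,\qquad\mathbb E\,l(0,1)\sim-(2e-2)\lambda,\qquad\mathbb E\,l(1,1)\sim-(3e-6)\lambda.$$

We have $2<3e-6<2.3$ and $2.6<e<2e-2$. By Chebyshev's inequality, with probability tending to one,
$$l(1,0),\ l(0,1)\le-2.6\lambda,\qquad-2.3\lambda\le l(1,1)\le-2\lambda.$$
Since $e^{-0.3\lambda}=1/\log T$, these inequalities imply that $i$ is linked. ∎
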